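\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand*{\cF}{\mathcal{F}}
\newcommand*{\cP}{\mathcal{P}}
\newcommand*{\bbC}{\mathbb{C}}
\newcommand*{\bbI}{\mathbb{I}}
\newcommand*{\bbN}{\mathbb{N}}
\newcommand*{\bbR}{\mathbb{R}}
\newcommand*{\bbZ}{\mathbb{Z}}
\newcommand*{\rB}{\mathrm{B}}
\newcommand*{\rH}{\mathrm{H}}
\newcommand*{\rL}{\mathrm{L}}
\def\D{\,\mathrm{d}}
\def\I{\mathrm{i}}
\def\E{\mathrm{e}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sinc}{sinc}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The cost of narrow bunches in multivariate sampling of bandlimited functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

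\begin{document}
\maketitle

\begin{abstract}
We ask how many exact point samples, all taken within distance $h$ of the origin, are needed to approximate every bandlimited function on a ball of large radius $\delta$. The spectrum is a fixed convex body, and the benchmark is the Nyquist count of the large ball. In one dimension, a bunch of width $h=o(\delta)$ needs asymptotically $\pi/2$ times this count. We prove that the loss disappears in every dimension $d\geq2$. The least number of samples is the Nyquist count times $1+\Theta(1/\log\delta)$, uniformly over $0<h\leq\tau\delta$, for any fixed $\tau<1$. Thus a suitably designed bunch of arbitrarily small diameter can replace a full Nyquist array, almost sample for sample. For discs in the plane, sampling all partial derivatives up to a given order needs asymptotically at least twice as many measurements.

As an application, we obtain nearly tight fusion frames for multivariate nonuniform bunched sampling with arbitrarily narrow bunches. The density condition is sharp, including the order of its second term, among linear schemes that use one fixed bunch and recover each Voronoi cell from its own samples. The results are asymptotic in $\delta$ and assume noise-free data.
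\end{abstract}

\vspace{3mm}
\noindent\textbf{AMS:} {\small 94A20, 42C15, 41A46, 41A63}

\section{Introduction}

In nonuniform bunched sampling, a bandlimited function is measured on small clusters of points, and the clusters are far apart. The natural reconstruction is local: each bunch is responsible for the region closest to it. The samples must therefore be extrapolated from a set of small width $h$ to a region of large radius $\delta$.

The purpose of this paper is to find what this costs in the number of samples. In one dimension, a very narrow bunch of $s+1$ points carries the same information as the derivatives up to order $s$, and a constant factor is lost against the Nyquist rate. In several dimensions, sampling all derivatives up to a given order loses even more, so one might expect narrow bunches to be inefficient as well. We show that the best ones are not. For $d\geq2$ the relative excess over the Nyquist rate tends to zero, however small $h$ is, and it has the exact order $1/\log\delta$.

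\subsection{Nonuniform sampling with derivatives and bunches}

Periodic bunched sampling and periodic derivative sampling are classical; see \cite{Papoulis} and, in several variables, \cite{Faridani}. Nonperiodic bunches were studied in the univariate case by Adcock, Gataric and Hansen \cite{AGH}. They interpolate each bunch of $s+1$ samples by a polynomial on the surrounding Voronoi cell. For the spectrum $[-1,1]$ and bunch width $\tau\delta$, this gives a fusion frame under a bound on the covering radius $\delta$ of the centres that is asymptotic to $(s+1)/((1+\tau)\E)$. They recover derivative sampling as $\tau\to0$, and they leave multivariate bunches open.

Sharp univariate conditions for sampling with derivatives can be found in \cite{GRS,Selvan}. In several variables, necessary conditions are given in \cite{GR} and sufficient ones in \cite{AGH}. Local Hermite interpolation on irregular product grids is used in \cite{GMS}, in the setting of shift-invariant spaces.

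\subsection{Local recovery and the Nyquist count}

Let $\Omega$ be the spectrum and let $U$ be the unit ball of a norm on $\bbR^d$. By Landau's eigenvalue estimates \cite{Landau,LandauSzego}, approximating all $\Omega$-bandlimited functions on $\delta U$ takes at least $(1-o(1))N_0(\delta)$ linear measurements of any kind, where
\begin{equation}\label{N0}
N_0(\delta)=\frac{|\Omega|\,|U|}{(2\pi)^d}\,\delta^d .
\end{equation}
We call $N_0(\delta)$ the \textit{Nyquist count}. It is attained asymptotically by samples spread over the region. Univariate derivatives at one point need $\pi/2$ times as many measurements. This is the dual form of the rule that polynomials need $\pi$ degrees of freedom per wavelength rather than two \cite{GO}.

Multivariate clusters have been studied from other points of view. The limit of a shrinking cluster of fixed shape is described by the least interpolation space of de Boor and Ron \cite{dBR}, and the singular values of clustered Vandermonde matrices are analysed in \cite{DB}. Univariate extrapolation in the presence of noise is treated in \cite{DT}. We know of no earlier work that optimizes the shape of a narrow multivariate bunch against the size of the region it determines.

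\subsection{Main results of the paper}

Section \ref{s:single} deals with a single bunch. Let $\Omega$ be a convex body. We write $N(\delta,h)$ for the least number of exact samples in $hU$ from which every $\Omega$-bandlimited $f$ can be linearly recovered in $\rL^2(\delta U)$ with error at most $\frac12\|f\|$. Our main result, Theorem \ref{t:main}, states that for $d\geq2$, fixed $\tau<1$ and large $\delta$,
\[
\Big(1+\frac{c}{\log\delta}\Big)N_0(\delta)\leq N(\delta,h)\leq\Big(1+\frac{C}{\log\delta}\Big)N_0(\delta),\qquad 0<h\leq\tau\delta .
\]
The upper bound comes from Theorem \ref{t:constr}, which allows arbitrary compact spectra and regions and gives a stretched exponential error. Proposition \ref{p:1D} records, for comparison, the constant losses of univariate bunches and of derivatives. In Section \ref{s:fusion}, Theorem \ref{t:fusion} gives multivariate fusion frames for bunches at nonuniform centres, together with a converse for cell-by-cell reconstruction.

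The key step in the upper bound is Lemma \ref{l:merge}. It replaces measurements at many collinear sites by slightly more measurements at one point of the line. The curve used there is a smoothed comb, in the sense of \cite{Kollar}, and the idea of moving information along such a curve was suggested by Poletsky's gluing of analytic discs \cite{Poletsky}. The lower bound compares two estimates of a determinant. It uses Landau's trace argument \cite{Landau} and a Markov inequality of Erd\'elyi \cite{Erdelyi}.

\section{Preliminaries}

We write $|\cdot|_p$ for the $\ell^p$-norm on $\bbR^d$ or $\bbC^d$, $|E|$ for the Lebesgue measure of a set $E$, and $Q=[-1,1]^d$. The norm of $\rL^2(\bbR^d)$ is $\|\cdot\|$, and $\hat f(\omega)=\int f(x)\E^{-\I\omega\cdot x}\D x$. For a compact set $\Omega\subseteq\bbR^d$, the space $\rB(\Omega)$ consists of the functions in $\rL^2(\bbR^d)$ whose Fourier transform is supported in $\Omega$. Its reproducing kernel is $\Phi_\Omega(x-y)$, where
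\[
\Phi_\Omega(x)=(2\pi)^{-d}\int_\Omega\E^{\I\omega\cdot x}\D\omega .
\]
The space of bounded continuous functions with spectrum in $\Omega$ is denoted by $\rB^\infty(\Omega)$. If $\Omega\subseteq Q$, then $\|f\|_\infty\leq\|f\|$ for $f\in\rB(\Omega)$. In that case the Paley--Wiener and Phragm\'en--Lindel\"of theorems also show that the unit ball of $\rB^\infty(\Omega)$ lies in
\[
\cF=\big\{f\text{ entire on }\bbC^d:\ |f(z)|\leq\E^{|\im z|_1}\big\}.
\]
By Cauchy's estimate, each $f\in\cF$ is $\E^4$-Lipschitz with respect to $|\cdot|_1$ on the set $\{|\im z|_1\leq3\}$.

Let $\sinc t=(\sin t)/t$. For $b>0$ and $L\in\bbN$ we use the window $\psi_{b,L}(z)=\prod_{j=1}^d\sinc(bz_j/L)^L$. Its spectrum lies in $bQ$, its value at $0$ is $1$, and
\begin{equation}\label{window}
|\psi_{b,L}(z)|\leq\E^{b|\im z|_1}\min\Big\{1,\frac{L}{b|z|_\infty}\Big\}^L,\qquad z\in\bbC^d .
\end{equation}

Throughout, $|\cdot|_*$ is a norm on $\bbR^d$ with closed unit ball $U$. A convex body is a compact convex set with nonempty interior. Positive constants $c,C$ may depend on $\Omega$, $U$ and $\tau$, whereas $C_d$ depends only on $d$. They may change from line to line.

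\section{Local recovery from a single bunch}\label{s:single}

A \textit{bunch of width $h$} is a finite set $Y\subseteq hU$. We say that $Y$ \textit{resolves} $\delta U$ if
\begin{equation}\label{resolves}
\|f\|_{\rL^2(\delta U)}\leq\tfrac12\|f\|\qquad\text{for all }f\in\rB(\Omega)\text{ with }f|_Y=0 .
\end{equation}
This holds exactly when some linear reconstruction from $f|_Y$ has error at most $\frac12\|f\|$ in $\rL^2(\delta U)$ for all $f\in\rB(\Omega)$. Indeed, one can use the interpolant of minimal norm. We let $N(\delta,h)$ be the least cardinality of a bunch of width $h$ that resolves $\delta U$.

\subsection{The multivariate case}

Our main result is the following.

\begin{theorem}\label{t:main}
Let $d\geq2$, let $\Omega\subseteq\bbR^d$ be a convex body and let $0<\tau<1$. There are constants $c,C,\delta_0>0$, depending only on $\Omega$, $U$ and $\tau$, such that
\[
\Big(1+\frac{c}{\log\delta}\Big)N_0(\delta)\leq N(\delta,h)\leq\Big(1+\frac{C}{\log\delta}\Big)N_0(\delta)
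\]
for all $\delta\geq\delta_0$ and all $0<h\leq\tau\delta$, where $N_0(\delta)$ is as in \eqref{N0}.
\end{theorem}

Note that neither bound depends on $h$. Confining the samples to $0.99\,\delta U$ already forces a relative excess of order $1/\log\delta$. Confining them to an arbitrarily small ball forces no more than this order.

The upper bound needs no convexity, and the accuracy is much better than \eqref{resolves} asks for.

\begin{theorem}\label{t:constr}
Let $d\geq2$ and $\beta=1/((d+1)3^{d-1}+1)$. There are constants $C_d,R_d$ with the following property. Let $\Omega,E\subseteq Q$ be nonempty compact sets, let $R\geq R_d$ and put $\eta=6R^{-\beta}$. Then for every $h>0$ there is a set $Y\subseteq\{y\in\bbR^d:|y|_1\leq h\}$ with
\begin{equation}\label{count}
\#Y\leq\frac{|\Omega+\eta Q|\,|E+\eta Q|}{(2\pi)^d}R^d+C_d\frac{R^d}{\log R},
\end{equation}
such that
\begin{equation}\label{accuracy}
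\sup_{x\in RE}|f(x)|\leq\exp(-R^\beta)\|f\|_\infty\qquad\text{for all }f\in\rB^\infty(\Omega)\text{ with }f|_Y=0 .
\end{equation}
\end{theorem}

The region $RE$ need not be connected, and it may lie at a distance comparable to $R$ from the bunch. To leading order, one pays only for the region itself and not for the space in between.

\begin{remark}\label{r:noise}
The bunches in Theorem \ref{t:constr} are specially designed: they lie on finitely many explicit rational curves through the origin. The theorems count exact samples, and we claim no stability with respect to errors in individual samples. The thresholds $\delta_0$ and $R_d$ given by the proofs are very large.
\end{remark}

\subsubsection{Proof of Theorem \ref{t:constr}}

It is convenient to work with derivatives along curves, and to pass to point samples only at the end.

\begin{definition}
A \emph{probe} of order $n\in\bbN$ at $p\in\bbR^d$ is a triple $P=(p,\sigma,n)$, where $\sigma$ is a $\bbC^d$-valued rational function with real coefficients such that $\sigma(0)=0$ and $|\sigma(u)|_1\leq1$ for all complex $|u|\leq1$. For an entire function $f$ we set
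\[
[f]_P=\max_{0\leq j<n}|a_j|,\qquad\text{where}\quad f(p+\sigma(u))=\sum_{j\geq0}a_ju^j .
\]
\end{definition}

By the Schwarz lemma, $|\sigma(u)|_1\leq|u|$ for $|u|\leq1$. We need three lemmas. The first shows that a probe of order $n$ can be imitated by $n$ point samples.

\begin{lemma}\label{l:points}
Let $P=(p,\sigma,n)$ be a probe and let $h,\theta>0$. There is a set of at most $n$ points $y\in\bbR^d$ with $|y-p|_1\leq h$, such that $[f]_P\leq\theta$ for every $f\in\cF$ vanishing on this set.
\end{lemma}

\begin{proof}
Let $0<\epsilon\leq\min\{h,1/2\}$. Choose distinct $u_1,\ldots,u_n\in[-\epsilon,\epsilon]$ and take the points $p+\sigma(u_l)$. The function $g(u)=f(p+\sigma(u))$ is bounded by $\E$ on the unit disc and vanishes at each $u_l$. By the maximum principle, $|g(u)|\leq\E\,2^n\prod_l|u-u_l|$ there. Cauchy's estimate on $|u|=\epsilon$ gives $[f]_P\leq\E\,4^n\epsilon$, and we take $\epsilon$ small.
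\end{proof}

The second lemma is a local version of multichannel sampling on a lattice, proved by the usual aliasing argument \cite{Faridani,Papoulis}. Let $\Omega\subseteq Q$ be nonempty and compact. For an integer $a\geq3$, put
\begin{equation}\label{params}
L=a^{d+1},\qquad n=\Big\lfloor\Big(\frac{a}{2\pi}\Big)^d\Big|\Omega+\frac5aQ\Big|\Big\rfloor,\qquad w=\tfrac12(1,a^{-1},\ldots,a^{1-d}).
\end{equation}
Then $1\leq n\leq a^d$ and $|w|_1\leq1$. For $p\in a\bbZ^d$, let $P_p$ be the probe $(p,\,u\mapsto uw,\,n)$.

\begin{lemma}\label{l:lattice}
Suppose that $a$ is sufficiently large in terms of $d$. Let $x\in\bbR^d$ and let $f\in\rB^\infty(\Omega)$ with $\|f\|_\infty\leq1$. If $[f]_{P_p}\leq\E^{-L}$ for all $p\in a\bbZ^d$ with $|p-x|_\infty\leq4aL$, then $|f(x)|\leq\E^{-L/2}$.
\end{lemma}

\begin{proof}
Let $F=f\,\psi_{1/a,L}(\cdot-x)$. By \eqref{window} and Cauchy's estimate, $F$ and its derivatives are $O(|z|_\infty^{-L})$ on $\bbR^d$. Moreover, $\hat F$ is continuous and supported in $\Omega'=\Omega+a^{-1}Q$.

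Fix $\omega\in\Omega'$ and let $S=(\omega+\frac{2\pi}{a}\bbZ^d)\cap\Omega'$. The cubes $\xi+\frac\pi aQ$, $\xi\in S$, have disjoint interiors and lie in $\Omega+\frac5aQ$. Hence $\#S\leq n$. Poisson summation gives
\begin{equation}\label{poisson}
\sum_{\xi\in S}(\I w\cdot\xi)^j\hat F(\xi)=a^d\sum_{p\in a\bbZ^d}(w\cdot\nabla)^jF(p)\,\E^{-\I\omega\cdot p},\qquad0\leq j<n .
\end{equation}
Two distinct points of $S$ differ by $2\pi k/a$, where $k\in\bbZ^d$ and $0<|k|_\infty<a$. For such $k$, the number $k\cdot(a^{d-1},\ldots,a,1)$ is a nonzero integer. So the nodes $w\cdot\xi$, $\xi\in S$, are at least $\pi a^{-d}$ apart, and they lie in $[-2,2]$. The moduli of the coefficients of the Lagrange polynomial for the node $w\cdot\omega$ therefore sum to at most $(3a^d/\pi)^{n-1}\leq a^{d(n-1)}$. We combine the equations \eqref{poisson} according to this polynomial and use $j!\leq a^{dn}$. Since $|\Omega'|\leq(2\pi)^d$, this gives
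\[
|f(x)|=|F(x)|\leq\sup|\hat F|\leq a^{2dn}\sum_{p\in a\bbZ^d}[F]_{P_p}.
\]

There are at most $(8L+1)^d$ points $p$ with $|p-x|_\infty\leq4aL$. The Taylor coefficients of $u\mapsto\psi_{1/a,L}(p+uw-x)$ are bounded by $\E$, so $[F]_{P_p}\leq\E n\E^{-L}$ at these points. At all other points, \eqref{window} and Cauchy's estimate give
\[
[F]_{P_p}\leq\E^2\Big(\frac{4aL}{3|p-x|_\infty}\Big)^L,
\]
and these terms sum to at most $C_dL^d3^{-L}$. Thus $|f(x)|\leq C_da^{2dn}nL^d\E^{-L}$. As $n\leq L/a$, the result follows for large $a$.
\end{proof}

The third lemma is the heart of the construction. It merges collinear probes into a single probe at another point of their line.

\begin{lemma}\label{l:merge}
There is an absolute constant $M_*$ with the following property. Let $M\geq M_*$ and $1\leq\nu\leq M$ be integers, and let $D\geq1$ satisfy $\rho:=\nu M/D\geq\E^7$. Let $q,v\in\bbR^d$ with $|v|_1\leq D$, and let $t_1,\ldots,t_m\in[1/M,1]$ be at least $1/M$ apart. Let $P_i=(q+t_iv,\sigma_i,n_i)$ be probes with $n_i\leq\nu$. Then there is a probe $P$ at $q$ of order
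\[
N=\sum_{i=1}^mn_i+\Big\lceil\frac{7\nu M}{\log\rho}\Big\rceil\leq2\nu M
\]
such that, for all $f\in\cF$,
\[
[f]_P\leq\exp(-M^3)\quad\Longrightarrow\quad[f]_{P_i}\leq\exp(-M),\quad i=1,\ldots,m .
\]
\end{lemma}

\begin{proof}
We have $m\leq M$, $N\leq2\nu M\leq2M^2$, $D\leq M^2$ and $\rho\leq M^2$. All estimates below hold once $M_*$ is large enough.

\textit{Step 1: a weight.} Define
\[
W(t)=t^{-N}\prod_{i=1}^m(t-t_i)^{n_i},\qquad W_i(t)=\frac{W(t)}{(t-t_i)^{n_i}} .
\]
All the numbers $t_i$ and $|t_i-t_l|$ are at most $1$, and the $k$th neighbour of $t_i$ on either side is at distance at least $k/M$. Hence $|W_i(t_i)|\geq(M!/M^M)^{2\nu}\geq\E^{-2\nu M}$. We define $c_i>0$ by the balancing condition
\begin{equation}\label{balance}
c_i^{n_i}|W_i(t_i)|=\lambda,\qquad\lambda=\E^{-5\nu M}.
\end{equation}
Then $c_i\leq\E^{-3M}$. Put $r_0=1/(8M^3)$, so that $c_i<r_0$. If $|t-t_i|\leq r_0$, then $W_i(t)/W_i(t_i)$ is a product of at most $4M^2$ factors $(1+z)^{\pm1}$ with $|z|\leq1/(8M^2)$. Its modulus thus lies between $\E^{-1}$ and $\E$. Consequently,
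\begin{equation}\label{Wlocal}
\E^{-1}\lambda\Big|\frac{t-t_i}{c_i}\Big|^{n_i}\leq|W(t)|\leq\E\lambda\Big|\frac{t-t_i}{c_i}\Big|^{n_i},\qquad|t-t_i|\leq r_0 .
\end{equation}

\textit{Step 2: the curve.} Let
\[
\gamma(t)=q+tv+\sum_{l=1}^m\Big[\sigma_l\Big(\frac{c_l}{t-t_l}\Big)-\sigma_l\Big(-\frac{c_l}{t_l}\Big)\Big].
\]
This is a rational function with real coefficients, and $\gamma(0)=q$. It has no poles in
\[
G=\{t\in\bbC:\ |t|\leq\rho,\ |t-t_i|\geq c_i\text{ for all }i\}.
\]
By the Schwarz lemma, the terms $\sigma_l(-c_l/t_l)$, together with those terms $\sigma_l(c_l/(t-t_l))$ for which $|t-t_l|\geq1/(2M)$, have total $\ell^1$-norm at most $3M^2\E^{-3M}$. For $t\in G$ at most one term of the sum remains, and its norm is at most $1$. Therefore
\begin{align}
|\im\gamma(t)|_1&\leq D|\im t|+2,&&t\in G,\label{gamma1}\\
\big|\gamma(t_i+c_i/u)-\big(q+t_iv+\sigma_i(u)\big)\big|_1&\leq4M^2\E^{-3M},&&|u|=1.\label{gamma2}
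\end{align}
For the same reason, $\sigma(u)=\gamma(u/(2M^2))-q$ satisfies $|\sigma(u)|_1\leq1$ for $|u|\leq1$. We set $P=(q,\sigma,N)$.

\textit{Step 3: the maximum principle.} Let $f\in\cF$ with $[f]_P\leq\exp(-M^3)$. Let $S$ be the Taylor polynomial of $f\circ\gamma$ at $0$ of degree $N-1$. For $|t|\leq\rho$,
\begin{equation}\label{taylor}
|S(t)|\leq N(2M^2\rho)^N\exp(-M^3)\leq\E^{-2M}.
\end{equation}
The function $g=f\circ\gamma-S$ vanishes to order $N$ at $0$, so $gW$ is holomorphic in a neighbourhood of $G$.

On $|t|=\rho$, we have $|g|\leq\E^{\nu M+3}$ by \eqref{gamma1}. On the same circle,
\[
|W|\leq2^{\nu M}\rho^{-(N-\sum_in_i)}\leq\E^{-6\nu M}.
\]
On $|t-t_i|=c_i$, we have $|g|\leq\E^4$ by \eqref{gamma1} and $|W|\leq\E\lambda$ by \eqref{Wlocal}. Hence $|gW|\leq\E^5\lambda$ on $\partial G$, and so on all of $G$. The lower bound in \eqref{Wlocal} now gives
\[
|g(t)|\leq\E^6(c_i/r_0)^{n_i},\qquad|t-t_i|=r_0 .
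\]

\textit{Step 4: the coefficients.} The function $u\mapsto g(t_i+c_i/u)$ is holomorphic on the annulus $c_i/r_0\leq|u|\leq1$. Moving the contour to the inner circle, we obtain for $0\leq j<n_i$
\[
\Big|\frac1{2\pi\I}\oint_{|u|=1}\frac{g(t_i+c_i/u)}{u^{j+1}}\D u\Big|\leq\E^6(c_i/r_0)^{n_i-j}\leq8\E^6M^3\E^{-3M}.
\]
By \eqref{gamma2}, \eqref{taylor} and the Lipschitz bound for $\cF$, the numerator differs from $f(q+t_iv+\sigma_i(u))$ by at most $4\E^4M^2\E^{-3M}+\E^{-2M}$ on $|u|=1$. Hence $[f]_{P_i}\leq\E^{-M}$.
\end{proof}

We can now prove Theorem \ref{t:constr}. We start from the lattice probes and merge them in $d$ rounds. The first $d-1$ rounds collect them on a family of rays through the origin, and the last round moves them along these rays.

\begin{proof}[Proof of Theorem \ref{t:constr}]
Let $a=\lfloor R^\beta\rfloor$ and let $L,n$ be as in \eqref{params}. We take $R_d$ so large that $a$ meets the requirements below and $5/a\leq\eta$. Put
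\[
M_j=L^{3^{j-1}}\quad(1\leq j\leq d-1),\qquad M_d=\lceil2R/a\rceil,\qquad\nu_0=a^d,\qquad\nu_j=2\nu_{j-1}M_j .
\]
The choice of $\beta$ gives $M_{j+1}\geq M_j^3$ for $1\leq j\leq d-1$, and also $aL\leq R/a$. By induction, $\nu_{j-1}\leq M_j$ for $1\leq j\leq d$.

Let $X=a\bbZ^d\cap(RE+4aLQ)$, and place the probe $P_p$ at each $p\in X$. The cubes $p+\frac a2Q$, $p\in X$, lie in $R(E+\eta Q)$. So the total order of these probes is
\begin{equation}\label{initial}
n\,\#X\leq(2\pi)^{-d}|\Omega+\eta Q|\,|E+\eta Q|\,R^d .
\end{equation}
If $0\in X$, we leave $P_0$ where it is. We partition $X\setminus\{0\}$ into $2d$ parts according to the index and sign of a coordinate of largest modulus. The parts are treated in the same way, so we consider only the part $X_0$ on which
\[
x_d=|x|_\infty\in\{a,2a,\ldots,M_da\}.
\]

\textit{Rounds $j=1,\ldots,d-1$.} Let $J_j=M_d/(M_j-1)$. For $x\in X_{j-1}$, let $\phi_j(x)$ be the point obtained from $x$ on replacing $x_j$ by $b_jx_d$, where
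\[
b_j=\frac1{J_j}\Big\lfloor\frac{J_j(x_j-a)}{x_d}\Big\rfloor ,
\]
and put $X_j=\phi_j(X_{j-1})$. The coordinates $x_j,\ldots,x_d$ have not been changed in earlier rounds, so $(x_j-a)/x_d\in[-2,1]$. Hence $b_j$ lies in $[-3,1]$ and takes at most $8M_d/M_j$ values. It follows that
\begin{equation}\label{Xj}
\#X_j\leq C_d\frac{M_d^{\,d}}{M_1\cdots M_j}.
\end{equation}
Moreover, $a\leq x_j-b_jx_d\leq aM_j$. Thus the preimages of a point $q\in X_j$ have the form $q+t_iv$, where $v$ is $aM_j$ times the $j$th unit vector and the $t_i\in[1/M_j,1]$ are at least $1/M_j$ apart. Inductively, each preimage carries one probe of order at most $\nu_{j-1}$. We apply Lemma \ref{l:merge} with $M=M_j$, $\nu=\nu_{j-1}$ and $D=aM_j$. This replaces them by one probe at $q$ of order at most $\nu_j$.

\textit{Round $d$.} The points of $X_{d-1}$ have the form $x_d(b_1,\ldots,b_{d-1},1)$. They lie on rays through the origin, whose number is bounded by the right-hand side of \eqref{Xj} with $j=d$. On each ray we apply Lemma \ref{l:merge} with
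\[
q=0,\qquad v=aM_d(b_1,\ldots,b_{d-1},1),\qquad M=M_d,\qquad\nu=\nu_{d-1},\qquad D=3daM_d .
\]
After this round all probes are at the origin.

\textit{The total order.} In every application of Lemma \ref{l:merge} we have
\begin{equation}\label{rho}
\rho\geq\frac{\nu_0}{3da}=\frac{a^{d-1}}{3d}.
\end{equation}
Since $d\geq2$, this is at least $\E^7$, and $\log\rho\geq(\log R)/C_d$. So one merge in round $j$ increases the total order by at most $C_d\nu_j/\log R$. As $\nu_j=2^ja^dM_1\cdots M_j$, it follows from \eqref{Xj} that the whole round increases it by at most $C_d(aM_d)^d/\log R\leq C_dR^d/\log R$. Together with \eqref{initial}, this bounds the total order of the final probes by the right-hand side of \eqref{count}.

\textit{The bunch.} Apply Lemma \ref{l:points} to each final probe with $\theta=\exp(-M_d^3)$, and let $Y$ be the union of the resulting sets. Then \eqref{count} holds. Let $f\in\rB^\infty(\Omega)$ satisfy $\|f\|_\infty\leq1$ and $f|_Y=0$. Then $[f]_P\leq\exp(-M_d^3)$ for every final probe $P$. We go back through the rounds, using Lemma \ref{l:merge} and $M_{j+1}\geq M_j^3$, and find that $[f]_{P_p}\leq\E^{-M_1}=\E^{-L}$ for all $p\in X$. By Lemma \ref{l:lattice}, $|f|\leq\E^{-L/2}\leq\exp(-R^\beta)$ on $RE$.
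\end{proof}

The hypothesis $d\geq2$ enters through \eqref{rho}. A lattice site holds about $a^d$ measurements and is at distance $a$ from its neighbours. Moving the measurements is cheap when the first number is much larger than the second.

\begin{remark}
If we omit the merging and apply Lemma \ref{l:points} directly to the probes $P_p$, we obtain \eqref{accuracy} without the last term of \eqref{count}. The samples then fill a neighbourhood of $RE$. So the logarithmic excess in Theorem \ref{t:main} is caused by confining the samples.
\end{remark}

\begin{remark}
For each final probe $(0,\sigma,N)$, the first $N$ Taylor coefficients of $u\mapsto\E^{\I\omega\cdot\sigma(u)}$ are polynomials in $\omega$. Together they span a translation-invariant space whose dimension obeys \eqref{count}. If a measure $\mu$ on $\Omega$ annihilates this space, then $f(x)=\int\E^{\I\omega\cdot x}\D\mu(\omega)$ has $[f]_P=0$ for every final probe. By the proof above and the Hahn--Banach theorem, the space approximates every wave $\E^{\I\omega\cdot x}$, $x\in RE$, to within $\exp(-R^\beta)$ uniformly on $\Omega$. Taking $\Omega=E=Q$, we see that for $d\geq2$ there are translation-invariant polynomial spaces that need asymptotically only two degrees of freedom per wavelength in each direction.
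\end{remark}

\subsubsection{Proof of Theorem \ref{t:main}}

Modulation does not affect \eqref{resolves}, so we may assume that $rQ\subseteq\Omega\cap U$ for some $r\in(0,1)$. We first show that the weak accuracy in \eqref{resolves} improves itself on slightly smaller sets. This holds in every dimension $d\geq1$.

\begin{lemma}\label{l:improve}
Suppose that $Y$ resolves $\delta U$, where $\delta\geq1$, and let $0<\eta<1$. If $f\in\rB^\infty((1-\eta)\Omega)$ vanishes on $Y$, then
\[
|f(x)|\leq C\delta^{d/2}\E^{-c\eta^2\delta}\|f\|_\infty,\qquad x\in(1-\eta)\delta U .
\]
The same holds if vanishing on $Y$ is replaced, both here and in \eqref{resolves}, by the vanishing at $0$ of all derivatives up to a given order.
\end{lemma}

\begin{proof}
Let $b=\eta r$ and $L=\lfloor b^2\delta/\E\rfloor$. The claim is trivial if $L<d$, so suppose that $L\geq d$. By convexity, $F=f\,\psi_{b,L}(\cdot-x)$ belongs to $\rB(\Omega)$, and $x+b\delta Q\subseteq\delta U$. Since $F$ inherits the zeros of $f$, \eqref{resolves} and \eqref{window} give
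\[
\tfrac34\|F\|^2\leq\int_{\bbR^d\setminus\delta U}|F|^2\leq\|f\|_\infty^2\,\E^{-2L}\int_{|z|_\infty\geq b\delta}\Big(\frac{b\delta}{|z|_\infty}\Big)^{2d}\D z\leq C\delta^d\E^{-2L}\|f\|_\infty^2 .
\]
Finally, $|f(x)|=|F(x)|\leq C\|F\|$.
\end{proof}

Dividing $\Omega$ and $U$ by a constant $\alpha$, and multiplying $\delta$ and $h$ by $\alpha^2$, changes neither $N$ nor $N_0$. For the rest of the proof we may therefore also assume that
\begin{equation}\label{normal}
\Omega\cup U\subseteq\tfrac12Q .
\end{equation}
Write $e_x(\omega)=\E^{-\I\omega\cdot x}$. We use the following inequality of Erd\'elyi \cite[Thm.~9.1]{Erdelyi}. There is an absolute constant $C_0$ such that every sum $u(t)=\sum_{l=1}^ma_l\E^{\I\lambda_lt}$, with $a_l\in\bbC$ and $\lambda_l\in\bbR$, satisfies
\begin{equation}\label{erdelyi}
\sup_{[0,1]}|u'|\leq C_0\Big(m^5+\sum_{l=1}^m\lambda_l^2\Big)^{1/2}\sup_{[0,1]}|u| .
\end{equation}
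No separation of the frequencies is required.

\begin{lemma}\label{l:markov}
Let $\Omega'$ be a convex body with $\frac r2Q\subseteq\Omega'\subseteq Q$, and let $\delta\geq2$. If $g$ is a linear combination of at most $\delta^d$ functions $e_x$ with $x\in\delta Q$, then
\[
\|\partial_1g\|_{\rL^2(\Omega')}\leq\delta^C\|g\|_{\rL^2(\Omega')},
\]
where $C$ depends only on $d$ and $r$.
\end{lemma}

\begin{proof}
Let $\omega\in\Omega'$. Apply \eqref{erdelyi} on the segment from $\omega$ to $0$, and on the segment from $\omega$ to $r/2$ times the $j$th unit vector. Subtracting the two directional derivatives at $\omega$ gives $|\partial_jg(\omega)|\leq\Lambda\sup_{\Omega'}|g|$ for every $j$, with $\Lambda=\delta^C$. Let $|g|$ attain its maximum over $\Omega'$ at $\omega_0$. Then $|g|\geq\frac12|g(\omega_0)|$ on the subset $\omega_0+(4d\Lambda)^{-1}(\Omega'-\omega_0)$ of $\Omega'$. Hence $\sup_{\Omega'}|g|\leq C\Lambda^{d/2}\|g\|_{\rL^2(\Omega')}$, and the result follows.
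\end{proof}

The lower bound rests on a differential operator that acts on the span of the $e_y$, $y\in Y$, with determinant at least one. On about $N_0$ dimensions it contracts volume exponentially. Each further dimension can compensate by at most a power of $\delta$.

\begin{proof}[Proof of Theorem \ref{t:main}]
For the upper bound, apply Theorem \ref{t:constr} with $E=U$, $R=\delta$ and with $rh$ in place of $h$. The resulting set lies in $hU$. By \eqref{accuracy} and $\|f\|_\infty\leq\|f\|$, it resolves $\delta U$ when $\delta$ is large. By convexity, $|\Omega+\eta Q|\,|U+\eta Q|\leq(1+C\eta)|\Omega|\,|U|$, so \eqref{count} gives the claim.

For the lower bound, let $Y\subseteq\tau\delta U$ resolve $\delta U$, where $\delta$ is large. Write $N=\#Y$ and $N_0=N_0(\delta)$. We may assume that $N\leq2N_0$, so that $N+1\leq\delta^d$ by \eqref{normal}. Put
\[
\eta=\delta^{-1/4},\qquad\Omega'=(1-\eta)\Omega,\qquad E=(1-\eta)\delta U .
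\]
Let $\rH_Y\subseteq\rL^2(\Omega')$ be the $N$-dimensional span of the $e_y$, $y\in Y$, and let $\Pi$ be the orthogonal projection onto $\rH_Y$.

\textit{Step 1: approximation from $\rH_Y$.} Let $x\in E$ and $g=e_x-\Pi e_x$. The function $f$ with $\hat f=g\,\bbI_{\Omega'}$ vanishes on $Y$. It satisfies $f(x)=(2\pi)^{-d}\|g\|^2_{\rL^2(\Omega')}$ and $\|f\|_\infty\leq\|g\|_{\rL^2(\Omega')}$. Lemma \ref{l:improve} therefore gives
\begin{equation}\label{dist}
\|e_x-\Pi e_x\|_{\rL^2(\Omega')}\leq\E^{-c\sqrt\delta},\qquad x\in E .
\end{equation}

\textit{Step 2: the operator.} Let $\varpi=\max_{x\in U}x_1$. For $m\in\bbN$ consider the polynomial
\[
\chi(x)=\frac{1-(x_1/\varpi)^{2m}}{1-\tau^{2m}},
\]
which is at least $1$ on $\tau U$. Let $\tau'=(1+\tau)/2$. The part of $U$ where $x_1\geq\tau'\varpi$ has positive measure, so
\[
\kappa^2:=\frac1{|U|}\int_U\chi^2\leq\frac{1-c\,(\tau')^{2m}}{(1-\tau^{2m})^2},
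\]
with $c$ independent of $m$. We fix $m$ so large that $0<\kappa<1$. The operator $T=\chi(\I\nabla/\delta)$ satisfies $Te_x=\chi(x/\delta)e_x$. It thus maps $\rH_Y$ into itself, and
\begin{equation}\label{det}
\det(T|_{\rH_Y})=\prod_{y\in Y}\chi(y/\delta)\geq1 .
\end{equation}
By Lemma \ref{l:markov}, applied $2m$ times, $T$ has norm at most $\delta^C$ on $\rH_Y+\bbC e_x$ for every $x\in E$.

\textit{Step 3: Landau's count.} Define $K:\rL^2(E)\to\rL^2(\Omega')$ by
\[
K\varphi=(2\pi)^{-d/2}\int_E\varphi(x)e_x\D x .
\]
Its singular values $\mu_j$ lie in $[0,1]$, and $K^*K$ has the kernel $\Phi_{\Omega'}(x-y)$. Computing the traces of $K^*K$ and of its square gives
\[
\sum_j\mu_j^2=(1-\eta)^{2d}N_0,\qquad\sum_j\mu_j^2(1-\mu_j^2)=\int_{\bbR^d}|\Phi_{\Omega'}(z)|^2\,|E\setminus(E+z)|\D z .
\]
By Parseval's identity and convexity,
\[
\int_{\bbR^d}|\Phi_{\Omega'}(z)|^2|1-\E^{\I\xi\cdot z}|^2\D z=(2\pi)^{-d}|\Omega'\triangle(\Omega'+\xi)|\leq C|\xi|_\infty .
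\]
Averaging over $\xi\in t^{-1}Q$ gives $\int_{|z|_\infty>t}|\Phi_{\Omega'}|^2\leq C/t$. Also $|E\setminus(E+z)|\leq C\delta^{d-1}\min\{|z|_\infty,\delta\}$. Splitting the integral at $|z|_\infty=\sqrt\delta$, we obtain $\sum_j\mu_j^2(1-\mu_j^2)\leq C\delta^{d-1/2}$.

Let $\theta=\kappa^{1/4}$, and let $N_1$ be the number of $\mu_j$ that exceed $\theta$. Then
\begin{equation}\label{N1}
N_1\geq\sum_j\mu_j^2-\frac1{1-\theta^2}\sum_j\mu_j^2(1-\mu_j^2)\geq(1-C\delta^{-1/4})N_0 .
\end{equation}

\textit{Step 4: the determinant.} By \eqref{dist}, $\|K-\Pi K\|\leq\theta-\theta^2$ for large $\delta$. So $\Pi K$ has at least $N_1$ singular values greater than $\theta^2$. Let $v_1,\ldots,v_{N_1}\in\rH_Y$ be corresponding orthonormal left singular vectors. By \eqref{dist} and Step 2,
\[
\|T\Pi e_x\|_{\rL^2(\Omega')}\leq|\Omega|^{1/2}|\chi(x/\delta)|+\delta^C\E^{-c\sqrt\delta},\qquad x\in E .
\]
The Hilbert--Schmidt norm of $T\Pi K$ is therefore at most $\kappa\sqrt{N_0}+1$. Using \eqref{N1}, we find for large $\delta$ that
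\[
\sum_{j=1}^{N_1}\|Tv_j\|^2_{\rL^2(\Omega')}\leq\theta^{-4}\big(\kappa\sqrt{N_0}+1\big)^2\leq\theta^2N_1 .
\]
Complete the $v_j$ to an orthonormal basis of $\rH_Y$. We combine \eqref{det} with Hadamard's inequality and the inequality of arithmetic and geometric means:
\[
1\leq\prod_{j=1}^N\|Tv_j\|_{\rL^2(\Omega')}\leq\theta^{N_1}\delta^{C(N-N_1)} .
\]
Hence $N\geq(1+c/\log\delta)N_1$, and \eqref{N1} completes the proof.
\end{proof}

\subsection{The univariate case and derivatives}

We now check that Theorem \ref{t:main} has no analogue for univariate bunches, or for sampling all derivatives up to a given order. Both statements are forms of the classical rule of $\pi$ degrees of freedom per wavelength \cite{GO}. We include a proof because our formulation is different.

\begin{proposition}\label{p:1D}
Let $\Omega=U$ be the Euclidean unit ball of $\bbR^d$, and let $\delta\to\infty$.
\begin{itemize}
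\item[$(a)$] If $d=1$ and $0<h=o(\delta)$, then $N(\delta,h)\sim\delta=\frac\pi2N_0(\delta)$.
\item[$(b)$] Suppose that \eqref{resolves} holds with $f|_Y=0$ replaced by $D^\alpha f(0)=0$ for $|\alpha|_1\leq k$. Then $k\geq(1-o(1))\delta$, so the number of measurements satisfies
\[
\binom{k+d}{d}\geq(1-o(1))\frac{(2\pi)^d}{d!\,|U|^2}\,N_0(\delta).
\]
\end{itemize}
\end{proposition}

The factor in $(b)$ equals $\pi/2$, $2$ and $3\pi/4$ for $d=1,2,3$ respectively.

\begin{proof}
We use two facts about Bessel functions of integer order \cite{Watson}: $|J_N(t)|\leq\min\{1,|t/2|^N/N!\}$ for $t\in\bbR$, and $J_N(N)\geq cN^{-1/3}$. Fix $0<\eta<1$ and let $N=\lfloor(1-\eta)^2\delta\rfloor$.

For $(b)$, suppose that $k<N$. Apply Lemma \ref{l:improve} to $f(x)=J_N((1-\eta)x_1)$ at the point $(N/(1-\eta),0,\ldots,0)$. For large $\delta$ this contradicts the lower bound on $J_N(N)$. Since $\eta$ is arbitrary, $(b)$ follows.

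For the lower bound in $(a)$, suppose that at most $N$ points of $[-h,h]$ resolve $[-\delta,\delta]$. By adding points, we may assume that they are exactly $y_1,\ldots,y_N$. The function
\[
g(t)=J_N(t)\prod_{l=1}^N\Big(1-\frac{(1-\eta)y_l}{t}\Big)
\]
is entire of exponential type $1$. Considering $|t|\geq N/4$ and $|t|\leq N/4$ separately, we get $\|g\|_\infty\leq\E^{4h}$. For large $\delta$ we also have $|g(N)|\geq cN^{-1/3}\E^{-2h}$. As $h=o(\delta)$, the function $f(x)=g((1-\eta)x)$ again contradicts Lemma \ref{l:improve}.

For the upper bound in $(a)$, now let $N=\lceil(1+\eta)\delta\rceil$ and take any $N$ distinct points of $[-h,h]$. Let $f\in\rB^\infty([-1,1])$ vanish at these points, with $\|f\|_\infty\leq1$. The map $z=2Nu/(1+u^2)$ takes the unit disc conformally onto $\bbC\setminus\{x\in\bbR:|x|\geq N\}$. The real part of $\sqrt{N^2-z^2}=N(1-u^2)/(1+u^2)$ is at least $|\im z|$. So $f(z)\exp(-\sqrt{N^2-z^2})$, as a function of $u$, is bounded by $1$ in the disc and has $N$ zeros of modulus $o(1)$. Dividing by their Blaschke product gives
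\[
|f(z)|\leq\Big(|u|\exp\frac{1-u^2}{1+u^2}+o(1)\Big)^N,\qquad z\in[-\delta,\delta].
\]
Here $u$ is real and $|u|\leq u_0(\eta)<1$. The function $u\exp\frac{1-u^2}{1+u^2}$ increases strictly from $0$ to $1$ on $[0,1]$. Hence $f$ is exponentially small on $[-\delta,\delta]$, and \eqref{resolves} follows for large $\delta$.
\end{proof}

\section{Multivariate nonuniform bunched sampling}\label{s:fusion}

\subsection{Setup}

Let $\{x_n\}_{n\in I}\subseteq\bbR^d$ be a locally finite set of centres. We call it \textit{$\delta$-dense} if
\[
\sup_{x\in\bbR^d}\inf_{n\in I}|x-x_n|_*\leq\delta .
\]
Let $\{V_n\}_{n\in I}$ be its Voronoi cells, with ties broken so that they form a measurable partition of $\bbR^d$. Then $V_n\subseteq x_n+\delta U$. We place a copy of one bunch $Y$ of $s+1$ points at every centre. Given bounded measurable functions $\ell_y$, $y\in Y$, on $\delta U$, we define
\begin{equation}\label{Pn}
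\cP_nf(x)=\sum_{y\in Y}f(x_n+y)\,\ell_y(x-x_n)\,\bbI_{V_n}(x).
\end{equation}
For $d=1$ and Lagrange polynomials $\ell_y$, these are the operators of \cite[\S4.2]{AGH}. Suppose that $\ell_y(y')$ equals $1$ for $y'=y$ and $0$ at the other points $y'$ of $Y$, and that $x_n+Y\subseteq V_n$. Then $\cP_n^2=\cP_n$. In this case a two-sided bound for $\sum_n\|\cP_nf\|^2$ says that $\{\cP_n\}_{n\in I}$ is a non-orthogonal fusion frame, as that notion \cite{CCL} is used in \cite{AGH}.

\subsection{Narrow bunches and fusion frames}

\begin{theorem}\label{t:fusion}
Let $d\geq2$, let $\Omega\subseteq\bbR^d$ be a convex body, let $0<\tau<1$, and let $\beta$ be as in Theorem \ref{t:constr}. There are constants $c,C,\delta_0>0$ such that the following hold for $\delta\geq\delta_0$ and $0<h\leq\tau\delta$.
\begin{itemize}
\item[$(a)$] Suppose that $s+1\geq(1+C/\log\delta)N_0(\delta)$, and put $\epsilon=\exp(-c\delta^\beta)$. Then there are a bunch $Y$ of $s+1$ points and width $h$, and interpolating functions $\ell_y$, such that for every $\delta$-dense set of centres
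\begin{equation}\label{approx}
\Big\|f-\sum_{n\in I}\cP_nf\Big\|\leq\epsilon\|f\|,\qquad\forall f\in\rB(\Omega).
\end{equation}
In particular,
\[
(1-\epsilon)^2\|f\|^2\leq\sum_{n\in I}\|\cP_nf\|^2\leq(1+\epsilon)^2\|f\|^2,\qquad\forall f\in\rB(\Omega).
\]
\item[$(b)$] Conversely, suppose that some bunch of $s+1$ points and width $h$, with some functions $\ell_y$, satisfies \eqref{approx} with $\epsilon=\frac12$ for every $\delta$-dense set of centres. Then $s+1\geq(1+c/\log\delta)N_0(\delta)$.
\end{itemize}
\end{theorem}

\begin{proof}
After a dilation we may assume \eqref{normal}. For $(a)$, let $\psi=\psi_{1/\delta,1}$ and $\Omega^+=\Omega+\delta^{-1}Q\subseteq Q$. Note that $\psi\geq(\sin1)^d$ on $\delta U$. Apply Theorem \ref{t:constr} to $\Omega^+$, with $E=U$ and $R=\delta$, to obtain a bunch $Y$ of width $h$ with at most $(1+C/\log\delta)N_0(\delta)$ points. We add points so that $\#Y=s+1$.

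Let $\Pi$ be the orthogonal projection of $\rB(\Omega^+)$ onto the span of the kernels $\Phi_{\Omega^+}(\cdot-y)$, $y\in Y$. Then $\Pi F=\sum_yF(y)\varphi_y$, where $\{\varphi_y\}$ is the dual basis of these kernels. We choose the interpolating functions $\ell_y=\psi(y)\varphi_y/\psi$.

Let $f\in\rB(\Omega)$ and $F_n=f(x_n+\cdot)\psi\in\rB(\Omega^+)$. For $x\in V_n$,
\[
f(x)-\cP_nf(x)=\frac{(F_n-\Pi F_n)(x-x_n)}{\psi(x-x_n)} .
\]
The function $F_n-\Pi F_n$ vanishes on $Y$ and is bounded by $\|F_n\|$. So \eqref{accuracy} gives
\[
\Big\|f-\sum_{n\in I}\cP_nf\Big\|^2\leq C\exp(-2\delta^\beta)\int_{\bbR^d}|f(z)|^2\sum_{n\in I}|V_n|\,\psi(z-x_n)^2\D z .
\]
Since $V_n\subseteq x_n+\delta Q$, the inner sum is at most
\[
\int_{\bbR^d}\sup_{\xi\in\delta Q}\psi(x+\xi)^2\D x\leq C\delta^d .
\]
This proves \eqref{approx}. The frame bounds follow because the functions $\cP_nf$ live on disjoint sets.

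For $(b)$, take as centres the origin and a maximal $1$-separated subset of $\{|x|_*\geq2(\delta-1)\}$. This set is $\delta$-dense, and the cell of the origin contains the interior of $(\delta-1)U$. If $f|_Y=0$, then $\sum_n\cP_nf$ vanishes on that cell. Hence \eqref{approx} shows that $Y$ resolves $(\delta-1)U$. We conclude by Theorem \ref{t:main}, with $(1+\tau)/2$ in place of $\tau$.
\end{proof}

In terms of the density, for large $s$ the largest $\delta$ that a scheme \eqref{Pn} with bunch width $h\leq\tau\delta$ can handle is
\[
2\pi\Big(\frac{s+1}{|\Omega|\,|U|}\Big)^{1/d}\Big(1-\Theta\Big(\frac1{\log s}\Big)\Big).
\]
The leading term does not depend on the width. When $\Omega$ and $U$ are the unit disc it equals $2\sqrt{s+1}$. By Proposition \ref{p:1D}, the same number of measurements, spent on all derivatives up to a given order, resolves a disc of radius at most $(1+o(1))\sqrt{2(s+1)}$.

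\section{Conclusions}

We have shown that, for convex spectra in dimension $d\geq2$, a bunch of arbitrarily small width can resolve a large ball with asymptotically the Nyquist count of exact samples. The relative excess has order $1/\log\delta$. This contrasts with the univariate case, where narrow bunches behave like derivatives and lose the factor $\pi/2$.

Two problems remain open. The first is whether $(N(\delta,h)/N_0(\delta)-1)\log\delta$ converges when $h=o(\delta)$, and to what limit. The second concerns noise. Our construction relies on exponentially small features of the sampling curves, and it would be useful to know the best trade-off between the number of samples, the width of the bunch and the precision of the data.

\end{document}
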